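# The Price of Non-Stationarity in Quickest Change Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A change from a known density is to be detected from independent observations whose post-change densities vary in an unknown way. The delay of a rule is compared with the best delay attainable when the sequence of densities is known. Suppose the densities vary freely, as a function of the time since the change, in a fixed family with a least favorable law and log-likelihood ratios of bounded second moment. It is shown that the smallest worst-case ratio of the two Lorden delays tends to $1+C/I$ as the false alarm rate $\alpha$ vanishes. Here $C$ is the Shannon capacity of the family and $I$ is the Kullback–Leibler number of the least favorable law. A recursion in two variables attains this limit and is also asymptotically robust optimal. A Bayesian version is proved, and the second-order term is found for finite families. For general classes of sequences with a least favorable law, under growth and moment conditions, a uniformly asymptotically optimal rule exists if and only if the capacity is negligible relative to the least favorable information. For unit-variance Gaussian data whose mean changes from zero to arbitrary values of at least $a>0$, the optimal ratio is asymptotic to $\log|\log\alpha|/(2a^2)$.

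## 1. Introduction

In the classical problem of quickest change detection (QCD), independent observations $X_1,X_2,\dots$ have density $f$ before an unknown time $\nu$ and density $g$ from then on. With both densities known, the Shiryaev test is optimal for a geometric change point (Shiryaev 1963). The cumulative sum (CUSUM) test is optimal in the minimax formulation of Lorden (1971), as proved by Moustakides (1986). At false alarm rate $\alpha\to0$, its delay is asymptotic to $|\log\alpha|/D(g\|f)$, where $D$ is the Kullback–Leibler divergence.

Hou et al. (2023) replace $g$ by an unknown sequence $G=\{g_j\}$, with each $g_j$ in a known family $\mathcal P_j$. They assume that the families have a least favorable law (LFL). They prove that the Shiryaev and CUSUM tests built from the LFL minimize the worst-case delay whenever they are optimal for the LFL itself.

This guarantee concerns the weakest change, and it leaves two questions open.

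1. Can one rule detect every admissible change about as quickly as a rule designed for that change?
2. If not, what is the smallest possible loss, and which rule attains it?

We answer both. Let $d_G(\alpha)$ be the optimal Lorden delay when $G$ is known, and let $\mathrm{WADD}^G(\tau)$ be the Lorden delay of a rule $\tau$. For a class $\mathcal G$ of sequences, define the optimal competitive ratio

$$
\mathrm{CR}(\alpha)=\inf_{\tau:\ \mathsf E_\infty\tau\ge1/\alpha}\ \sup_{G\in\mathcal G}\ \frac{\mathrm{WADD}^G(\tau)}{d_G(\alpha)}. \tag{1.1}
$$

Suppose the $g_j$ vary freely in one family with LFL $\bar g$. Under a second moment condition, we show that

$$
\lim_{\alpha\to0}\mathrm{CR}(\alpha)=1+\frac{C}{I},\qquad I=D(\bar g\|f), \tag{1.2}
$$

where $C$ is the capacity of the channel that maps a member of the family to one sample from it.

The formula has a simple explanation. A decision maker who does not know $G$ can be made to lose $C$ nats per observation, and need not lose more. If the informed rule stops after $d$ observations, the uninformed rule is then short by $Cd$ nats. The process can return to the LFL at that moment, so that making up the shortfall takes $Cd/I$ further observations.

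Section 2 treats the Bayesian setting and Section 3 proves (1.2). Section 4 finds the second-order term. Section 5 allows time-varying families and arbitrary constraints across time. Section 6 gives examples, including a sharp result for Gaussian families of infinite capacity.

### 1.1. Motivating Applications

1. *Public health.* Infection counts can rise sharply and then settle at a slightly elevated level. A test tuned to that level makes poor use of the initial surge.
2. *Space and military surveillance.* The return from a tumbling or maneuvering object fluctuates. A floor on its strength may be known even though its profile is not.

In such problems the sequence of densities need not follow a parametric model, and most changes are stronger than the least favorable one.

### 1.2. Contributions and Comparison with Existing Literature

The robust results of Unnikrishnan, Veeravalli, and Meyn (2011), Molloy and Ford (2017, 2018), Hou et al. (2023), and Hou, Bidkhori, and Banerjee (2024) optimize the worst-case delay. They do not optimize (1.1). In Example 6.1, the limiting ratio is at least $26$ for the robust CUSUM test and at most $4.77$ for the rule proposed here.

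A second line of work gives sufficient conditions for attaining $d_G(\alpha)$ to first order. Lorden (1971) and Lai (1998) treat parametric families, and Ramdas (2026) treats general i.i.d. models. For non-stationary laws, Brucks, Banerjee, and Mishra (2023) study stochastically growing processes, and Liang, Tartakovsky, and Veeravalli (2022) allow general growth of information with parametric uncertainty. See also the predictive approach in arXiv:2612.45359. Theorem 5.1 gives a condition that is both necessary and sufficient within its regularity assumptions. To our knowledge, the exact loss when this condition fails has not been determined before.

Several ingredients are borrowed.

- Ratio criteria in hypothesis testing appear in Feder and Merhav (2002).
- Capacity is the minimax redundancy in universal coding (Merhav and Feder 1998). The corresponding mixtures are used for testing by Grünwald, de Heide, and Koolen (2024).
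- Drawing the unknown sequence at random is standard for arbitrarily varying sources (Fu and Shen 1998).
- Our recursion has the form used for known transient phases by Zou, Fellouris, and Veeravalli (2019). Here the true process need not have phases. The two phases belong only to the design of the test.

## 2. Competitive Optimality in a Bayesian Setting

Throughout, all densities are strictly positive with respect to a common measure, logarithms are natural, and $b=|\log\alpha|\ge2$. We write $\mathsf E_g$ for expectation when $X$ has density $g$.

**Definition 2.1.** A member $\bar g$ of a family $\mathcal P$ is its *LFL* if $\log(\bar g/f)(X)$ is stochastically at least as large under every $g\in\mathcal P$ as under $\bar g$. The family is *regular* if some finite mixture $\bar g$ of its members satisfies

$$
\inf_{g\in\mathcal P}\mathsf E_g\log\frac{\bar g}{f}\ \ge\ I:=D(\bar g\|f)>0,
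\qquad
\sup_{g\in\mathcal P}\mathsf E_g\Big[\log^2\frac gf+\log^2\frac{\bar g}f\Big]<\infty. \tag{2.1}
$$

The first condition is a form of the weak stochastic boundedness of Molloy and Ford (2017). An LFL different from $f$ satisfies it.

It can also hold without an LFL. Csiszár (1975) shows that if $h^*$ minimizes $D(\cdot\|f)$ over a convex set of densities with finite divergence, then

$$
\mathsf E_h\log(h^*/f)\ge D(h^*\|f)\quad\text{for every $h$ in the set.} \tag{2.2}
$$

The first condition therefore holds for every finite family with finite divergences whose convex hull excludes $f$.

For a finitely supported prior $\pi$ on $\mathcal P$, put

$$
g_\pi=\sum_g\pi(g)g,\qquad K(\pi)=\sum_g\pi(g)D(g\|f),\qquad J(\pi)=D(g_\pi\|f).
$$

The mutual information and the *capacity* are

$$
M(\pi)=K(\pi)-J(\pi)=\sum_g\pi(g)D(g\|g_\pi),\qquad C=\sup_\pi M(\pi).
$$

In a regular family, $C<\infty$ and $J(\pi)\ge\mathsf E_{g_\pi}\log(\bar g/f)\ge I$. In particular, $D(g\|f)\ge I$ for every member.

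We need three lemmas.

**Lemma 2.2** (Kemperman 1974). *If a family has capacity $C<\infty$, there is a density $q$ such that $D(g\|q)\le C$ for every member $g$, and $D(g_\pi\|q)\le C-M(\pi)$ for every $\pi$. In particular, $q$ is an $L^1$ limit of finite mixtures.*

**Lemma 2.3.** *Let $\sigma\ge0$ be an integer-valued random variable with finite mean. If $\mathsf E[e^{-W};\sigma=n]\le e^{-b}$ for all $n\ge0$, then*

$$\mathsf E(b-W)^+\le\log(1+\mathsf E\sigma)+2.$$

*Proof.* Let $w$ be the geometric distribution on $\{0,1,\dots\}$ with mean $\mathsf E\sigma$. Then $-\mathsf E\log w(\sigma)\le\log(1+\mathsf E\sigma)+1$. Also,

$$\mathsf E\big[w(\sigma)e^{(b-W)^+}\big]\le1+\sum_nw(n)=2.$$

Apply Jensen's inequality. ∎

**Lemma 2.4.** *Let $Z_1,Z_2,\dots$ be adapted, with conditional means at least $\mu>0$ and conditional second moments at most $s^2$. Let $x\ge0$ be measurable at time $0$, and let $N=\min\{n\ge1:Z_1+\dots+Z_n\ge x\}$. Suppose that $y>0$ and that the conditional means of $(Z_j-y)^+$ are at most $\epsilon(y)<\mu$. Then*

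$$\mathsf EN\le\frac{\mathsf Ex+y}{\mu-\epsilon(y)}.$$

*For large $y$ one may take $\epsilon(y)=s^2/y$.*

*Proof.* The sum of $\min(Z_j,y)$ over $j\le N\wedge k$ is at most $x+y$. Its mean is at least $(\mu-\epsilon(y))\mathsf E(N\wedge k)$. Let $k\to\infty$. The last claim follows from $(z-y)^+\le z^2/y$. ∎

In this section we use the model of Hou et al. (2023): $X_n\sim f$ for $n<\nu$ and $X_n\sim g_n$ for $n\ge\nu$. The change point is geometric with parameter $\rho\in(0,1)$, and we put $\lambda=-\log(1-\rho)$. The delay and the constraint set are

$$\mathrm{ADD}^G(\tau)=\mathsf E^G(\tau-\nu)^+,\qquad \mathcal C_\alpha=\{\tau:\mathsf P(\tau<\nu)\le\alpha\}.$$

Take $q$ from Lemma 2.2. Starting from $R_0^{(1)}=R_0^{(2)}=0$, define

$$
\begin{aligned}
R_n^{(1)}&=e^\lambda\Big(1-\frac1b\Big)\big(R_{n-1}^{(1)}+1\big)\frac{q(X_n)}{f(X_n)},\\
R_n^{(2)}&=e^\lambda\Big(R_{n-1}^{(2)}+\frac{R_{n-1}^{(1)}+1}{b}\Big)\frac{\bar g(X_n)}{f(X_n)},\\
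\tau^*&=\min\{n\ge1:R_n^{(1)}+R_n^{(2)}\ge B\}.
\end{aligned}\tag{2.3}
$$

**Theorem 2.5.** *Let $\mathcal P$ be regular, let $\mathcal G=\mathcal P^{\mathbb N}$, and take $B=1/(\alpha\rho)$. Put $r=1+C/(I+\lambda)$. Then $\tau^*\in\mathcal C_\alpha$, and the following hold as $\alpha\to0$.*

1. *Uniformly over $G\in\mathcal G$ and $\tau\in\mathcal C_\alpha$,*
$$\mathrm{ADD}^G(\tau^*)\le\big(r+O(b^{-1/2})\big)\,\mathrm{ADD}^G(\tau).$$
2. *The constant $r$ cannot be improved:*
$$\inf_{\tau\in\mathcal C_\alpha}\sup_{G\in\mathcal G}\frac{\mathrm{ADD}^G(\tau)}{\inf_{\tau'\in\mathcal C_\alpha}\mathrm{ADD}^G(\tau')}\to r.$$
3. *The rule $\tau^*$ is asymptotically robust optimal:*
$$\sup_G\mathrm{ADD}^G(\tau^*)\sim\inf_{\tau\in\mathcal C_\alpha}\sup_G\mathrm{ADD}^G(\tau)\sim\frac b{I+\lambda}.$$

*Proof.* Consider an auxiliary post-change law under which, with probability $(1-1/b)^m/b$, the first $m\ge0$ observations have density $q$ and the rest have density $\bar g$. In that model $\rho(R_n^{(1)}+R_n^{(2)})$ is the posterior odds of $\{\nu\le n\}$. The false alarm probability does not depend on the post-change law, so $\tau^*\in\mathcal C_\alpha$.

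Write $Y_j=X_{\nu+j-1}$, let $h_j$ be its density given $\nu$, and put $S_n=\sum_{j\le n}\log(h_j/f)(Y_j)$. For $\tau\in\mathcal C_\alpha$, let $\sigma=(\tau-\nu+1)^+$. Its mean differs from the delay of $\tau$ by at most $1$, and we may assume that it is finite. For any sequence of post-change densities,

$$
\mathsf E\big[e^{-S_\sigma-\lambda\sigma};\sigma=n\big]\le\alpha,\qquad n\ge0. \tag{2.4}
$$

For $n=0$ this is the false alarm constraint. For $n\ge1$, a change of measure shows that the left side equals

$$\rho\sum_{k\ge1}(1-\rho)^{k+n-1}\mathsf P_\infty(\tau=k+n-1)\le\rho\,\mathsf P(\tau<\nu).$$

Here $\mathsf P_\infty$ is the law with no change. Lemma 2.3 now gives

$$
\mathsf E(b-S_\sigma-\lambda\sigma)^+\le\log(1+\mathsf E\sigma)+2. \tag{2.5}
$$

The divergences $D(g\|f)$ are bounded on $\mathcal P$. By Wald's identity, there is therefore a $c_0>0$ such that $\mathsf E^G\sigma\ge c_0b$ for all $G\in\mathcal G$ and all large $b$.

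*Part 1.* Put $\Delta=\sum_{j\le\sigma}\log(h_j/q)(Y_j)$. Wald's identity and Lemma 2.2 give $\mathsf E\Delta\le C\,\mathsf E\sigma$. Optional stopping gives $\mathsf E\Delta^-\le\mathsf Ee^{-\Delta}\le1$. Thus $\mathsf E\Delta^+\le C\,\mathsf E\sigma+1$.

In $R^{(2)}$, keep only the term that starts at $\nu$ and switches from $q$ to $\bar g$ after $\sigma$ observations. This term reaches $B$ once the later increments $\log(\bar g/f)(Y_j)+\lambda$ add up to

$$x=\big(\log B+\log b+2\sigma/b-S_\sigma-\lambda\sigma+\Delta\big)^+.$$

Hence $(\tau^*-\nu+1)^+\le\sigma+N$, with $N$ as in Lemma 2.4. By (2.5) and $\mathsf E\sigma\ge c_0b$,

$$\mathsf Ex\le\big(C+O(b^{-1}\log b)\big)\mathsf E\sigma.$$

Lemma 2.4, with $\mu=I+\lambda$ and $y=\sqrt b$, gives $\mathsf E(\sigma+N)\le(r+O(b^{-1/2}))\mathsf E\sigma$.

*Part 2.* Fix $\pi$ and let $n=\lceil b/(K(\pi)+\lambda)\rceil$. Draw $g_1,\dots,g_n$ independently from $\pi$. Draw the later densities independently from a finitely supported prior whose mixture is $\bar g$.

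After averaging over $G$, the post-change observations are independent, with density $g_\pi$ up to time $n$ and $\bar g$ afterwards. Under this averaged law, (2.5) and Wald's identity give

$$
b-\log(1+\mathsf E\sigma)-2\le n\big(J(\pi)-I\big)+(I+\lambda)\mathsf E\sigma. \tag{2.6}
$$

Since $b=n(K(\pi)+\lambda)+O(1)$, it follows that

$$
\mathsf E\sigma\ge n\Big(1+\frac{M(\pi)}{I+\lambda}\Big)-O(\log b). \tag{2.7}
$$

Next consider the Shiryaev test for a known $G$, with threshold $1/\alpha$ on the posterior odds. It has stopped once $S_j+\lambda j\ge\log B$. Apply Lemma 2.4 after the first $n'=(n-\nu+1)^+$ post-change observations. This bounds the optimal delay for $G$ by

$$
u(G)=n+c_1\Big(\mathsf E^G(\log B-S_{n'}-\lambda n')^++\sqrt b\Big), \tag{2.8}
$$

where $c_1$ does not depend on $G$ or $b$.

When $G$ is random, the first $n'$ increments of $S_j+\lambda j$ are i.i.d. with mean $K(\pi)+\lambda$ and finite variance. Also $\mathsf E(n-n')\le1/\rho$. The average of $u(G)$ is therefore $n+O(\sqrt b)$. Comparing with (2.7), some $G$ satisfies

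$$
\mathsf E^G\sigma\ge\Big(1+\frac{M(\pi)}{I+\lambda}-O(b^{-1/2})\Big)u(G). \tag{2.9}
$$

Let $\alpha\to0$ and then $M(\pi)\to C$. Together with Part 1, this proves Part 2.

*Part 3.* For the upper bound, apply Lemma 2.4 to the term of $R^{(2)}$ that uses $\bar g$ from time $\nu$ onwards. For the lower bound, take $n=0$ in (2.6). ∎

## 3. Competitive Optimality in a Minimax Setting

From now on $\nu$ is an unknown constant. The densities are indexed by the time since the change, as is usual for evolving changes (Liang, Tartakovsky, and Veeravalli 2022):

$$
X_n\sim\begin{cases}f,&n<\nu,\\ g_{n-\nu+1},&n\ge\nu.\end{cases}
$$

This keeps the signal the same as $\nu$ varies. For $\mathcal G=\mathcal P^{\mathbb N}$, the worst-case delay over $\mathcal G$ is the same under either indexing. With $\mathcal F_n=\sigma(X_1,\dots,X_n)$, put

$$
\mathrm{WADD}^G(\tau)=\sup_\nu\operatorname{ess\,sup}\mathsf E_\nu^G\big[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}\big],
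$$

$$
\mathcal D_\alpha=\{\tau:\mathsf E_\infty\tau\ge1/\alpha\},\qquad d_G=d_G(\alpha)=\inf_{\tau\in\mathcal D_\alpha}\mathrm{WADD}^G(\tau).
$$

Let $\mathsf P^G$ be the law of the post-change sequence $Y_1,Y_2,\dots$, and let $\mathsf P^f$ be its law when it is i.i.d. with density $f$. For a law $Q$ of this sequence, $\Lambda_n^Q$ denotes the likelihood ratio of its first $n$ coordinates against $\mathsf P^f$. As before, $S_n$ is the logarithm of this ratio for $Q=\mathsf P^G$.

The following reduction combines two standard arguments. The averaging in its second part is the one behind the stationary delay of Pollak and Tartakovsky (2009).

**Lemma 3.1.**

1. *For every $Q$ there is a rule $\tau_Q\in\mathcal D_\alpha$ with $\mathrm{WADD}^G(\tau_Q)\le\mathsf E^G\eta_Q$ for all $G$, where $\eta_Q=\min\{n:\log\Lambda_n^Q\ge b\}$.*
2. *For every $\tau\in\mathcal D_\alpha$ there is a randomized stopping time $\sigma\ge1$ of $\{Y_j\}$ such that $\mathsf E^G\sigma\le\mathrm{WADD}^G(\tau)$ for all $G$, and $\mathsf P^f(\sigma=n)\le\alpha$ for all $n$. Consequently, for all $Q$, $n$ and $x$,*
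$$Q(\sigma\le n)\le Q(\log\Lambda_n^Q\ge b-x)+ne^{-x}. \tag{3.1}$$

*Proof.* For the first part, let $R_n=\sum_{k\le n}\Lambda^Q_{n-k+1}(X_k,\dots,X_n)$, and stop when $R_n\ge1/\alpha$. Since $R_n-n$ is a $\mathsf P_\infty$-martingale, this rule belongs to $\mathcal D_\alpha$. The term $k=\nu$ gives the delay bound.

For the second part, we may assume $\mathsf E_\infty\tau<\infty$, by truncating $\tau$ at a large constant if necessary. Choose an index $k$ with probability $\mathsf P_\infty(\tau\ge k)/\mathsf E_\infty\tau$. Draw $X_1,\dots,X_{k-1}$ from $\mathsf P_\infty$ conditioned on $\{\tau\ge k\}$. Continue this sequence with $Y_1,Y_2,\dots$, and put $\sigma=\tau-k+1$. Then $\mathsf E^G\sigma$ is an average of conditional delays, and

$$\mathsf P^f(\sigma=n)=\frac{\sum_k\mathsf P_\infty(\tau=k+n-1)}{\mathsf E_\infty\tau}\le\alpha.$$

Finally, $Q(\sigma\le n,\ \log\Lambda^Q_n<b-x)\le e^{b-x}\mathsf P^f(\sigma\le n)\le ne^{-x}$. ∎

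**Theorem 3.2.** *Let $\mathcal P$ be regular and $\mathcal G=\mathcal P^{\mathbb N}$. Define $\tau^*$ by (2.3) with $\lambda=0$ and $B=1/\alpha$. Then $\tau^*\in\mathcal D_\alpha$, and the following hold as $\alpha\to0$.*

1. *Uniformly in $G\in\mathcal G$, $\ \mathrm{WADD}^G(\tau^*)\le\big(1+C/I+O(b^{-1/2})\big)d_G(\alpha)$.*
2. *$\mathrm{CR}(\alpha)\to1+C/I$.*
3. *$\sup_G\mathrm{WADD}^G(\tau^*)\sim\inf_{\tau\in\mathcal D_\alpha}\sup_G\mathrm{WADD}^G(\tau)\sim b/I$.*
4. *For any rules $\tau_\alpha\in\mathcal D_\alpha$, there is a single $G\in\mathcal G$, not depending on $\alpha$, such that*
$$\limsup_{\alpha\to0}\frac{\mathrm{WADD}^G(\tau_\alpha)}{d_G(\alpha)}\ge1+\frac CI.$$

*Proof.* The rule $\tau^*$ is $\tau_Q$ for the auxiliary law in the proof of Theorem 2.5, so it belongs to $\mathcal D_\alpha$. For any $\tau\in\mathcal D_\alpha$, the time $\sigma$ of Lemma 3.1 satisfies (2.4) with $\lambda=0$.

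The argument for Part 1 of Theorem 2.5 gives $\eta_Q\le\sigma+N$, with the same bound on the mean. This proves Part 1. Inequalities (2.6)–(2.9) hold with $\lambda=0$ and $n'=n$, the informed rule now being $\tau_{\mathsf P^G}$. Parts 2 and 3 follow as before.

For Part 4, prescribe any finite initial segment of $G$ and start the random construction after it. This changes (2.7) and (2.8) by $O(1)$. Hence, given $i$, we can find $\alpha_i<1/i$ and a continuation $G$ such that

$$\mathsf E^G\sigma>(1+C/I-1/i)\,u(G),$$

where $\sigma$ corresponds to $\tau_{\alpha_i}$. The inequality remains true with $\sigma\wedge k$ in place of $\sigma$ when $k$ is large. Both sides then depend on only finitely many densities, and $d_G(\alpha_i)\le u(G)$ holds whatever the later densities are. Fix an initial segment containing those densities and repeat with $i+1$. ∎

**Remark 1 (the robust CUSUM test).** Let $\bar g$ be an LFL, and consider the CUSUM test for $\bar g$ with threshold $(1+o(1))b$. Let $G$ equal $g$ for $n=\lceil b/D(g\|f)\rceil$ steps and $\bar g$ afterwards. By (2.8), $d_G\le n+O(\sqrt b)$. By the law of large numbers, when $\nu=1$ the CUSUM statistic stays within $o(b)$ of an increasing function that equals $b-nD(g\|\bar g)+(t-n)I$ at times $n\le t=O(b)$. The limiting ratio of this test is therefore at least

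$$1+\sup_{g\in\mathcal P}D(g\|\bar g)/I.$$

**Remark 2 (keeping the robust guarantee).** Let $\bar\tau$ be the CUSUM test for $\bar g$, with mean time to false alarm $\gamma$, and put $\tau=\bar\tau\wedge\tau^*$. From any state, the remaining mean run length of $\bar\tau$ is at most $\gamma$. Also $\mathsf P_\infty(\tau^*<\bar\tau)\le\mathsf E_\infty\tau/B$ by optional stopping. Therefore

$$\frac1{\mathsf E_\infty\tau}\le\frac1\gamma+\frac1B.$$

Take $1/\gamma\le\alpha(1-1/b)$ and $B=b/\alpha$. Then $\tau\in\mathcal D_\alpha$, it satisfies Part 1 by the same proof, and it never stops later than $\bar\tau$. Thus the optimal ratio costs only a vanishing fraction of the false alarm budget of the robust test.

## 4. The Second-Order Term for Finite Families

Let $\mathcal P$ be finite and put $r=1+C/I$. By Lemma 2.2, every prior with $M(\pi)=C$ has $g_\pi=q$. For such priors, $K(\pi)$ equals $K_*:=C+D(q\|f)$. Define

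$$
V(\pi)=\sum_g\pi(g)\operatorname{Var}_g\Big(\log\frac gf\Big),\qquad V_*=\min_{\pi:\,M(\pi)=C}V(\pi),
$$

$$
\psi(z)=\max_\pi\frac{1+M(\pi)/I-r(1-z)}{K(\pi)},\qquad
\Gamma=\int_{-\infty}^\infty\Big[\frac{\Phi(u)}I-\psi(\Phi(u))\Big]du,
$$

where $\Phi$ is the standard normal distribution function.

The function $\psi$ is increasing, convex and Lipschitz, and $\psi(0)=0$. If $\bar g\in\mathcal P$, then $\psi(1)=1/I$, because $K\ge M+I$ with equality at the point mass on $\bar g$. The integrand is then nonnegative and integrable.

**Theorem 4.1.** *Let $\mathcal G=\mathcal P^{\mathbb N}$, where*

*(a) $\mathcal P$ is finite and regular, has at least two members, and contains $\bar g$;*

*(b) $\mathsf E_g\log^2(g'/f)<\infty$ for all $g,g'\in\mathcal P$.*

*Then, as $\alpha\to0$,*

$$\mathrm{CR}(\alpha)=1+\frac CI-\frac{\Gamma\sqrt{V_*K_*}+o(1)}{\sqrt{|\log\alpha|}}.$$

*Proof.* Fix a large integer $U$. The constants in $O(\sqrt b/U)$ and $O(1/U)$ will not depend on $U$, although other constants may. All estimates are uniform in $G$.

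Let $K_n=\sum_{j\le n}D(g_j\|f)$ and $m=U^2$. Choose cut points $n_{-m}<\dots<n_m$ with

$$K_{n_i}=b+i\sqrt b/U+O(1).$$

Let $\pi_\circ$ be the empirical distribution of the densities on $[1,n_{-m}]$. Let $\pi_i$ be the one on $(n_i,n_{i+1}]$, a segment of length $l_i$. Put $s^2=V(\pi_\circ)/K(\pi_\circ)$, which is bounded above and away from zero.

*Step 1: the informed delay.* By Lemma 3.1,

$$\sum_{n\le c_2b}\mathsf P^G(S_n<b-3\log b)-o(1)\le d_G\le\sum_{n\ge0}\mathsf P^G(S_n<b)$$

for any fixed $c_2$. Markov's inequality for $e^{-S_n/2}$ makes the terms with $n>c_2b$ negligible when $c_2$ is large.

Outside $[n_{-m},n_m]$, Chebyshev's inequality shows that each remaining term is within $O(b/(K_n-b)^2)$ of $\mathbf 1\{K_n<b\}$. Since $K_{n+1}-K_n\ge I$, these errors sum to $O(\sqrt b/U)$. Inside this interval, $\operatorname{Var}S_n=(1+o(1))s^2b$ and the Lindeberg central limit theorem applies. Hence

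$$
d_G=n_{-m}+\sum_il_i\big(1-\Phi(i/(Us))\big)+O(\sqrt b/U). \tag{4.1}
$$

*Step 2: a comparison quantity.* Let $H$ be the product law that uses the density $g_\pi$ on a segment with empirical distribution $\pi$, and uses $\bar g$ after $n_m$. Put $\hat S_n=\log\Lambda_n^H$ and

$$F=n_m+\big(b-\mathsf E^G\hat S_{n_m}\big)/I.$$

A segment of length $l$ contributes $lJ(\pi)=lK(\pi)-lM(\pi)$ to $\mathsf E^G\hat S_{n_m}$. Thus

$$F=n_{-m}\Big(1+\frac{M(\pi_\circ)}I\Big)+\sum_il_i\Big(1+\frac{M(\pi_i)}I\Big)-\frac{U\sqrt b}I+O(1).$$

Now use (4.1), the relation $l_iK(\pi_i)=\sqrt b/U+O(1)$, and the identity $\int_{-U}^U\Phi(u/s)\,du=U$. They give

$$
\begin{aligned}
F-rd_G&\le\frac{\sqrt b}U\sum_i\psi\big(\Phi(i/(Us))\big)-\frac{U\sqrt b}I+O(\sqrt b/U)\\
&=-s\Gamma\sqrt b+O(\sqrt b/U).
\end{aligned}\tag{4.2}
$$

Equality holds, to the stated accuracy, if $M(\pi_\circ)=C-O(1/b)$ and each $\pi_i$ tends to a maximizer in the corresponding value of $\psi$.

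*Step 3: achievability.* As $G$ varies, only $b^{O(1)}$ different laws $H$ arise. Let $Q$ be their uniform mixture. Apply Lemma 2.4 after time $n_m$, with

$$x=\big(b+O(\log b)-\hat S_{n_m}\big)^+,\qquad y=\sqrt b/U.$$

Since $\mathcal P$ is finite, we may take $\epsilon(y)=o(1/y)$. This gives

$$\mathrm{WADD}^G(\tau_Q)\le n_m+\mathsf E^Gx/I+O(\sqrt b/U).$$

By (b), $\operatorname{Var}\hat S_{n_m}=O(b)$. Take any sequence of laws $G$ as $b\to\infty$, and pass to a subsequence along which $\pi_\circ\to\pi$.

If $M(\pi)<C$, the ratio of delays is at most $1+M(\pi)/I+o(1)$, which is bounded away from $r$.

If $M(\pi)=C$, then $b-\mathsf E^G\hat S_{n_m}$ is positive and of order $b$. Taking the positive part in $x$ then changes its mean by only $O(1)$. Hence $\mathrm{WADD}^G(\tau_Q)\le F+O(\sqrt b/U)$. In this case $d_G\sim b/K_*$ and $s^2\ge V_*/K_*-o(1)$. By (4.2), the ratio is at most

$$r-\big(\Gamma\sqrt{V_*K_*}-O(1/U)\big)/\sqrt b.$$

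*Step 4: converse.* For the first segment choose a prior with $M=C$ and $V=V_*$. For the other segments choose maximizers in $\psi(\Phi(i/(Us)))$, with $s^2=V_*/K_*$. Round the numbers of occurrences of each density to integers. Since $M$ is concave and nonnegative, $M(\pi_\circ)=C-O(1/b)$ after rounding.

Arrange the densities uniformly at random within each segment, and use $\bar g$ after $n_m$. All arrangements have the same $H$ and $F$, and all give equality in (4.2).

Let $\mathsf P$ be the averaged law. A type class has probability at least $b^{-O(1)}$ under independent sampling from its own type. Therefore $\mathsf P\le b^{O(1)}H$.

Given $\tau\in\mathcal D_\alpha$, take $\sigma$ from Lemma 3.1, assume that its mean is finite, and put $\sigma'=\sigma\vee n_m$. Then

$$\mathsf E[e^{-\hat S_{\sigma'}};\sigma'=n]\le b^{O(1)}\alpha,\qquad \mathsf E\hat S_{\sigma'}=b+I(\mathsf E\sigma'-F),$$

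where the second relation is Wald's identity. Lemma 2.3 gives $\mathsf E\sigma'\ge F-O(\log b)$.

The mean of $\hat S_{n_m}$ is below $b$ by an amount of order $b$. So (3.1) and Chebyshev's inequality give $\mathsf P(\sigma\le n_m)=O(1/b)$. It follows that $\mathsf E\sigma\ge F-O(\log b)$. Some arrangement therefore has ratio at least

$$r-\big(\Gamma\sqrt{V_*K_*}+O(1/U)\big)/\sqrt b.$$

Let $b\to\infty$ and then $U\to\infty$. ∎

## 5. General Conditions for Uniform Asymptotic Optimality

Now let $\mathcal G$ be any nonempty subset of $\prod_j\mathcal P_j$, where $\mathcal P_j$ has an LFL $\bar g_j$. This permits a non-stationary LFL $\bar G=\{\bar g_j\}$ and arbitrary constraints across time. Put

$$K_n^G=\sum_{j\le n}D(g_j\|f),\qquad\bar K_n=K_n^{\bar G},\qquad\beta_j=-\log\int\sqrt{\bar g_jf}.$$

Let $C_n$ be the capacity of the family of joint densities $\{g_1\otimes\dots\otimes g_n:G\in\mathcal G\}$, and define

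$$c=\limsup_{n\to\infty}\frac{C_n}{\bar K_n}.$$

We say that $\mathcal G$ *can return to the LFL* if there are integers $k_n=o(n)$ with the following property. For every $G\in\mathcal G$ and every $n$, some member of $\mathcal G$ agrees with $G$ up to time $n$ and with $\bar G$ after time $n+k_n$.

**Theorem 5.1.** *Assume the following.*

*(a) $\bar K_n$ is regularly varying with index $p\in(0,\infty)$.*

*(b) There is a constant $A$ such that $D(g\|f)\le A\beta_j$ for all $j$ and all $g\in\mathcal P_j$.*

*(c) There are measurable functions $\Delta_j$ such that $|\log(g/f)(x)-\log(g/f)(x')|\le\Delta_j(x,x')$ for all $g\in\mathcal P_j$, and*

$$\sum_{j\le n}\sup_{g\in\mathcal P_j}\iint\Delta_j(x,x')^2g(x)g(x')=o(\bar K_n^2).$$

*Then:*

1. *$(1+c/A)^{1/p}\le\limsup_{\alpha\to0}\mathrm{CR}(\alpha)\le(1+c)^{1/p}$. In particular, $\mathrm{CR}(\alpha)\to1$ if and only if $C_n=o(\bar K_n)$.*
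2. *If $\mathcal G$ can return to the LFL, then $\limsup_{\alpha\to0}\mathrm{CR}(\alpha)=(1+c)^{1/p}$.*

*Proof.* We begin with three estimates.

First, Jensen's inequality gives $\beta_j\le D(\bar g_j\|f)/2$. Together with (b) and the LFL property, this yields

$$
D(\bar g_j\|f)\le\mathsf E_g\log(\bar g_j/f)\le D(g\|f)\le A\,D(\bar g_j\|f),\qquad g\in\mathcal P_j. \tag{5.1}
$$

In particular, $C_n\le A\bar K_n$.

Second, let $\Lambda$ be the likelihood ratio of a mixture of $n$-fold product densities with $j$th factor in $\mathcal P_j$. Changing the $j$th observation changes $\log\Lambda$ by at most $\Delta_j$. This property passes to almost-everywhere limits of mixtures. The Efron–Stein inequality and (c) give

$$
\operatorname{Var}^G(\log\Lambda)=o(\bar K_n^2), \tag{5.2}
$$

uniformly in $G$ and $\Lambda$.

Third, the LFL property gives $\mathsf E_g(\bar g_j/f)^{-1/2}\le e^{-\beta_j}$. Hence, whenever $Q\ge\frac12\mathsf P^{\bar G}$,

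$$
\mathsf P^G(\eta_Q>n)\le2\exp\Big(\frac b2-\sum_{j\le n}\beta_j\Big). \tag{5.3}
$$

*Step 1: the informed delay.* Let $n_G=\min\{n:K_n^G\ge b\}$ and $\bar n=n_{\bar G}$. By (a) and (5.1), uniformly in $G$, the time $n_G$ has the same order as $\bar n$, and $\bar K_{n_G}$ has the same order as $b$. Also $\log\bar n=O(\log b)$.

Choose $c_3$ so that $\bar K_n\ge Ab$ for $n\ge c_3\bar n$. For such $n$, the bound (5.3) is at most $2e^{-\bar K_n/(2A)}$, which is summable. Thus, for $Q\ge\frac12\mathsf P^{\bar G}$ and every $t$,

$$
\mathrm{WADD}^G(\tau_Q)\le t+c_3\bar n\,\mathsf P^G(\log\Lambda_t^Q<b)+o(1). \tag{5.4}
$$

Fix $\delta\in(0,1)$. By (a) and (5.1), there is a $\delta'>0$ such that, for large $b$,

$$K^G_{\lceil(1+\delta)n_G\rceil}\ge(1+\delta')b,\qquad K^G_{\lfloor(1-\delta)n_G\rfloor}\le(1-\delta')b.$$

At the first of these times, use (5.2) and (5.4) with $Q=\frac12(\mathsf P^G+\mathsf P^{\bar G})$. At the second, use (5.2) and (3.1) with $Q=\mathsf P^G$ and $x=\delta'b/2$. Since $\delta$ is arbitrary,

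$$
d_G=(1+o(1))\,n_G\quad\text{uniformly in }G. \tag{5.5}
$$

*Step 2: upper bound.* Let $Q_n$ be the density supplied by Lemma 2.2 for the first $n$ observations. Set

$$
Q=\frac12\mathsf P^{\bar G}+\sum_{n\ge1}\frac{Q_n\otimes\bar g_{n+1}\otimes\bar g_{n+2}\otimes\cdots}{(n+1)(n+2)}. \tag{5.6}
$$

Take $n=n_G$ and $t=\lceil(1+c+\delta)^{1/p}n\rceil$. Under $\mathsf P^G$, the logarithm of the $n$th term of $\Lambda^Q_t$ has mean at least

$$K_n^G-C_n+\bar K_t-\bar K_n-2\log(n+2)\ge b+(\delta-o(1))\bar K_n.$$

By (5.2), (5.4) and (5.5), $\mathrm{WADD}^G(\tau_Q)/d_G\le(1+c+\delta)^{1/p}+o(1)$ uniformly in $G$. Let $\delta\to0$.

*Step 3: lower bound.* We may assume $c>0$. Fix $\delta\in(0,c/3)$, and let $n\to\infty$ along a sequence with $C_n/\bar K_n\to c$.

Take a finitely supported prior on $\mathcal G$ whose mutual information with $Y_1,\dots,Y_n$ is at least $C_n-1$. Divide $[\bar K_n,A\bar K_n]$ into at most $\lceil A/\delta\rceil$ intervals of length $\delta\bar K_n$. Conditioning on the interval that contains $K_n^G$ reduces the mutual information by at most $\log\lceil A/\delta\rceil$.

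Hence there are a number $b\ge\bar K_n$ and a finitely supported prior with mutual information at least $C_n-O(1)$, on whose support

$$b\le K_n^G\le b+\delta\bar K_n.$$

Put $\alpha=e^{-b}$. Then $n_G\le n$ on this support.

In Part 1, put $A'=A$. In Part 2, put $A'=1$ and replace each sequence by a continuation that returns to the LFL. Let

$$t=\big\lfloor\big(1+(c-3\delta)/A'\big)^{1/p}n\big\rfloor.$$

In both cases, (a) and (5.1) give

$$K_t^G\le K_n^G+A'(\bar K_t-\bar K_n)+o(\bar K_n)\le b+(c-2\delta+o(1))\bar K_n.$$

The divergence of the mixture from $f^{\otimes t}$ is the average of $K_t^G$ minus the mutual information with $Y_1,\dots,Y_t$. It is therefore at most $b-(2\delta-o(1))\bar K_n$.

Let $Q'$ be a mixture on the same finite set that minimizes this divergence. By (2.2), $\mathsf E^G\log\Lambda_t^{Q'}$ is at least the minimum for every $G$ in the set. Its average under the mixing weights equals the minimum, so equality holds for every $G$ of positive weight. By (5.2),

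$$Q'\big(\log\Lambda_t^{Q'}\ge b-\delta\bar K_n\big)\to0.$$

Now (3.1) gives $Q'(\sigma\le t)\to0$, uniformly over $\tau\in\mathcal D_\alpha$. Some $G$ in the set therefore has $\mathrm{WADD}^G(\tau)\ge(1-o(1))t$, while $d_G\le(1+o(1))n$ by (5.5). Let $\delta\to0$. ∎

## 6. Examples and Families of Infinite Capacity

**Example 6.1 (Bounded Gaussian means).** Let $f=\mathcal N(0,1)$ and $\mathcal P=\{\mathcal N(\mu,1):a\le\mu\le a'\}$, with $a>0$. The LFL is $\mathcal N(a,1)$, and $I=a^2/2$. Any prior on $[a,a']$ has variance at most $(a'-a)^2/4$, so

$$
C\le\tfrac12\log\big(1+(a'-a)^2/4\big). \tag{6.1}
$$

For $a=0.5$ and $a'=3$, the limiting ratio of $\tau^*$ is at most $4.77$. By Remark 1, that of the robust CUSUM test is at least $26$.

**Example 6.2 (Growing and fading signals).** Let $f=\mathcal N(0,1)$, and let the $j$th mean vary freely in $[aj^\theta,a'j^\theta]$, where $0<a<a'$ and $\theta>-1/2$. Theorem 5.1 applies with

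$$p=1+2\theta,\qquad\beta_j=a^2j^{2\theta}/8,\qquad\Delta_j=a'j^\theta|x-x'|.$$

Capacities add over product classes. If $\theta>0$, then (6.1) gives $C_n=O(n\log n)$, and so $\mathrm{CR}(\alpha)\to1$.

If $\theta<0$, the $j$th capacity is asymptotic to $(a'-a)^2j^{2\theta}/8$. The upper bound is (6.1), and equal weights on the two endpoints attain it asymptotically. Hence

$$\limsup_{\alpha\to0}\mathrm{CR}(\alpha)=\Big(1+\frac{(a'-a)^2}{4a^2}\Big)^{1/(1+2\theta)}.$$

**Example 6.3 (Constrained switching).** Let $\mathcal P$ satisfy the assumptions of Theorem 4.1, with $\bar g$ an LFL. Let $\mathcal G\subset\mathcal P^{\mathbb N}$ have $N_n$ distinct initial words of length $n$. Then

$$\mathrm{CR}(\alpha)\to1\quad\text{if and only if}\quad\log N_n=o(n).$$

Indeed, Theorem 5.1 applies with $p=1$, and $C_n\le\log N_n$.

Conversely, suppose $N_n\ge e^{\delta n}$ infinitely often. Greedy selection gives $e^{\delta n/2}$ words that differ pairwise in a fixed positive fraction of their positions. Their pairwise Hellinger affinities are at most $e^{-2\delta'n}$ for some $\delta'\in(0,\delta/2)$. Any $\lfloor e^{\delta'n}\rfloor$ of them can then be distinguished with vanishing error probability, and Fano's inequality gives $c>0$.

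The Gaussian class in the simulations of Hou et al. (2023) bounds the means only from below. Its capacity is infinite. The next theorem finds the optimal ratio for such classes.

**Theorem 6.4.** *Let $f=\mathcal N(0,1)$. Let $\mathcal G$ consist of all sequences $\{\mathcal N(\mu_j,1)\}$ with $\mu_j\ge a_j$, where $0<a_1\le a_2\le\cdots$. As $\alpha\to0$:*

1. *If $a_j\equiv a$, then $\mathrm{CR}(\alpha)\sim\log|\log\alpha|/(2a^2)$.*
2. *If $a_j^2/\log j\to\kappa\in(0,\infty]$, then $\mathrm{CR}(\alpha)\to1+1/\kappa$.*
3. *$\mathrm{CR}(\alpha)\to1$ if and only if $a_j^2/\log j\to\infty$.*

*Proof.* Fix $\delta\in(0,1/8)$.

*Upper bound.* Use (5.6) with $Q_n=\mathcal N(0,1+2b/n)^{\otimes n}$, and write $\eta=\eta_Q$. The log-likelihood ratio of $Q_n$ is

$$\frac{2b}{2b+n}\cdot\frac12\sum_{j\le n}Y_j^2-\frac n2\log\Big(1+\frac{2b}n\Big).$$

For every $G$, we have $\frac12\sum_{j\le n}Y_j^2\ge S_n$. Thus, if $S_n\ge x$ with $0\le x\le2b$, the logarithm of the $n$th term of $\Lambda^Q_n$ is at least $x-e_n$, where

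$$e_n=n+\frac n2\log\Big(1+\frac{2b}n\Big)+2\log(n+2).$$

Let $\sigma$ correspond to any rule in $\mathcal D_\alpha$. By (3.1),

$$
\mathsf P^G(S_n<b-5\log b)\le\mathsf P^G(\sigma>n)+b^{-3},\qquad n\le b^2. \tag{6.2}
$$

Put $m=\lceil b^{1/2-\delta}\rceil$ and $w=b^{(1-\delta)/2}$. For $1\le n\le m$ and large $b$, we have $e_n\le w$. Hence $\eta\le n$ whenever $S_n\ge b+w$. Now $S_n\sim\mathcal N(K,2K)$ with $K=K_n^G$, and uniformly in $K$,

$$
\mathsf P^G(S_n<b+w)\le(1+o(1))\,\mathsf P^G(S_n<b-w)+b^{-3}. \tag{6.3}
$$

To verify (6.3), consider three cases.

- If $K<b-\sqrt b\log b$, the probability on the right tends to $1$.
- If $K>b+\sqrt b\log b$, the left side is at most $\Phi(-\frac12\log b)\le b^{-3}$.
- Otherwise, the two standardized thresholds are $O(\log b)$ and differ by $O(b^{-\delta/2})$. Then use $(\log\Phi)'(z)\le|z|+1$.

Next let $m\le n\le b^2$. For large $b$,

$$e_n+5\log b\le(\tfrac14+\delta)\,n\log b.$$

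Put

$$\omega=(1+\delta)(1+4\delta)\frac{\log b}{2a_m^2}.$$

The LFL log-likelihood ratio of the next $\lceil\omega n\rceil$ observations is Gaussian. It has mean at least $K'$ and variance $2K'$, for some $K'\ge(1+\delta)(\frac14+\delta)n\log b$. It therefore exceeds $e_n+5\log b$, except with probability at most $b^{-3}$. Thus

$$\mathsf P^G\big(\eta>n+\lceil\omega n\rceil\big)\le\mathsf P^G(S_n<b-5\log b)+b^{-3}.$$

Let $W=1+\omega+\delta$. Combining both ranges with (6.2), we obtain

$$\mathsf P^G(\eta>Wn)\le(1+o(1))\,\mathsf P^G(\sigma>n)+3b^{-3},\qquad0\le n\le b^2.$$

The terms with $n>b^2$ have sum $o(1)$. This follows from (5.3), which uses only the LFL property, and from $\beta_j\ge a_1^2/8$. Since $\mathsf E^G\eta\le W\sum_{n\ge0}\mathsf P^G(\eta>Wn)$ and $\sigma\ge1$,

$$
\mathrm{CR}(\alpha)\le(1+o(1))\Big(1+\delta+(1+\delta)(1+4\delta)\frac{\log b}{2a_m^2}\Big). \tag{6.4}
$$

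*Lower bound.* Put $n=\lceil b^{1/2+\delta}\rceil$, and suppose that $a_n^2=O(\log n)$. Let $\mu_0=\frac12\sqrt{b/n}$. Draw $\mu_1,\dots,\mu_{n-1}$ independently and uniformly from $[\mu_0,2\mu_0]$. Choose $\mu_n>0$ so that $\frac12\sum_{j\le n}\mu_j^2=b+n$, and put $\mu_j=a_j$ for $j>n$. For large $b$, all these sequences belong to $\mathcal G$.

For each of them $S_n\sim\mathcal N(b+n,2b+2n)$. Hence $\mathsf P^G(S_n<b+\log2)$ decays faster than any power of $b$. Lemma 3.1 and (5.3), with $Q=\frac12(\mathsf P^G+\mathsf P^{\bar G})$, give $d_G\le n+1$.

The averaged density of $(Y_1,\dots,Y_n)$ is at most $\mu_0^{-(n-1)}$. Also, $\frac12\sum_{j\le n}Y_j^2\le b+3n$ with probability tending to $1$. On that event, the log-likelihood ratio of the averaged law at time $n$ is at most

$$b+4n-(n-1)\log\mu_0\le b-(\tfrac14-\delta)\,n\log b.$$

Let $l\ge0$ be any integer satisfying

$$
l\,a_{n+l}^2/2\le(\tfrac14-2\delta)\,n\log b. \tag{6.5}
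$$

The next $l$ observations add a Gaussian term whose mean is bounded by the right side of (6.5) and whose variance is twice its mean. At time $n+l$, the log-likelihood ratio is therefore below $b-n$ with probability tending to $1$. By (3.1), the averaged probability of $\{\sigma\le n+l\}$ tends to $0$. Hence

$$
\mathrm{CR}(\alpha)\ge(1-o(1))(1+l/n). \tag{6.6}
$$

*The three parts.* In Part 1, (6.5) allows $l/n\sim(1-8\delta)\log b/(2a^2)$. Combine (6.4) and (6.6), and let $\delta\to0$.

In Part 2 with $\kappa<\infty$, we have $a_m^2\sim\kappa(\frac12-\delta)\log b$. Condition (6.5) allows $l/n$ to tend to any positive number below $(1-8\delta)/((1+2\delta)\kappa)$. Again let $\delta\to0$. For $\kappa=\infty$, (6.4) suffices.

For Part 3, it remains to prove necessity. Suppose $a_j^2\le\kappa\log j$ for infinitely many $j$, with $\kappa<\infty$. Take $\delta=1/16$, and for each such $j$ choose $b$ so that $n=\lfloor j/2\rfloor$. Then $l=\lfloor n\min(1,1/(4\kappa))\rfloor$ satisfies (6.5) for large $j$. By (6.6), $\limsup\mathrm{CR}(\alpha)>1$. ∎

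For comparison, take $a_j\equiv a$, $\mu_1=2\sqrt b$, and $\mu_j=a$ afterwards. Then $d_G\to1$, whereas the robust CUSUM test needs $(1+o(1))\,2b/a^2$ observations. Its worst-case ratio thus grows like $|\log\alpha|$, while the optimal ratio grows like $\log|\log\alpha|$.

## 7. Conclusion

For a regular family in which the post-change density varies freely, not knowing the sequence multiplies the Lorden delay by $1+C/I$ in the worst case, as the false alarm rate vanishes. A recursion in two variables attains this factor and keeps asymptotic robust optimality. For the general classes of Section 5, the loss vanishes exactly when the capacity is negligible relative to the information in the LFL.

The results assume independent observations and a known pre-change density. The rules used in Sections 4 and 5 and in Theorem 6.4 are mixtures for which no recursive implementation is claimed.
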